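\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Inf}{Inf}

\title{Tight Bounds for Robust Collective Classification against Structural Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that relies on links between data points can be attacked by deleting links. Zhou and Vorobeychik train Associative Markov Networks (AMN) against such attacks with a convex quadratic program. They prove that its value exceeds the robust optimum by at most $\frac{K+3}{K+4}C|E|\epsilon$, where $K$ is the number of labels, $C$ the trade-off parameter, $E$ the edge set and $\epsilon$ the largest optimal edge weight. We show that, for the same program, the coefficient $\frac{K+3}{K+4}$ can be replaced by $6-4\sqrt2<0.344$ for all $K$ and all attack budgets. If the budget is at most a small constant fraction of the edges, it can be replaced by $3-2\sqrt2<0.172$. The latter constant is optimal for the program and, under the Unique Games Conjecture, for every upper bound computable in polynomial time. For two labels and a budget of $D$ edges, the worst-case gap is exactly $C\epsilon D(1-D/|E|)$, which stays bounded as the graph grows.
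\end{abstract}

\section{INTRODUCTION}

In social, citation and web graphs, neighboring nodes often belong to the same class. Associative Markov Networks (AMN) \citep{taskar} use this by labeling all nodes jointly and rewarding edges whose endpoints agree. An adversary who can delete edges can take these rewards away, so a robust learner has to plan for the worst deletion.

\citet{zv} pose this task as a bi-level program with objective $F_D$, and relax it to a convex quadratic program (QP) with objective $\hat F_D\ge F_D$. Their main theorem compares the respective minimizers $\bw^*$ and $\bw^\diamond$:
\begin{equation}\label{eq:old}
\hat F_D(\bw^\diamond)-F_D(\bw^*)\le \frac{K+3}{K+4}\,C|E|\epsilon .
\end{equation}
The coefficient is at least $5/6$ and tends to $1$ as the number of labels grows. It does not decrease when the attacker is weak.

We improve \eqref{eq:old} without changing the program. Let $\gamma=3-2\sqrt2$, and let $\delta$ be the fraction of edges that may be deleted. Theorem~\ref{thm:main} replaces the coefficient by $(1-\delta)(\gamma+\delta)\le2\gamma$ in general, by $\delta(1-\delta)$ for two labels, and by $\gamma$ when $\delta\le10^{-4}$. If the nonzero optimal edge weights are equal, it also gives $1/4$ for every budget. For example, with two labels and a $10\%$ budget, the coefficient falls from $5/6$ to $0.09$. The analysis evaluates the relaxation at smaller edge weights than those of $\bw^*$. To reach $\gamma$ exactly, we also reweight a standard rounding scheme so that the outcomes in which the budget goes unused pay for themselves.

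We then prove matching lower bounds. The coefficients $\delta(1-\delta)$, $\gamma$ and $1/4$ cannot be lowered in the cases where we claim them. Under the Unique Games Conjecture, no polynomial-time upper bound achieves a coefficient below $\gamma$ for all $K$, at any fixed rational $\delta<\sqrt2-1$. So the QP is optimal among efficient upper bounds for small budgets, and within a factor of two of optimal throughout this range. One case is not settled: for $K\ge3$, unequal weights and unrestricted budgets, we only locate the best coefficient of the QP between $1/4$ and $2\gamma$.

\medskip
\noindent{\bf Related Work} The closest work is that of \citet{zv}, whose model and program we use; we know of no later improvement of \eqref{eq:old}. \citet{tl13} treat attacks on the node features of an AMN. \citet{tl14} relate robustness to regularization in structured prediction, and our inequality \eqref{eq:B} is in that spirit. \citet{fj} study max-margin training with relaxed inference.

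Our starting point for rounding is the scheme of \citet{kt}, in the Poisson form described by \citet{as}. \citet{bavarian} prove that its disagreement probability is optimal, and our hard instances build on their example. \citet{mnrs} turn integrality ratios for metric labeling into Unique Games hardness. We need an additive statement, which we prove using the long-code framework of \citet{kkmo} and Gaussian rounding as in \citet{rag}. A proof of the Unique Games Conjecture \citep{khot} has recently been announced \citep{ugt}; we keep it as an explicit hypothesis.

\section{BACKGROUND}

Let $\mathcal G=(V,E)$ be a simple graph with $m=|E|\ge1$ edges and node features $\bx_i$. An AMN with $K$ labels has weights $\bw=(\bw_n,\bw_e)$, consisting of a vector $\bw_n^k$ and a number $w_e^k\ge0$ for each label $k$. The score of a labeling $\by\in[K]^V$ is
\[
\sum_{i\in V}\bw_n^{y_i}\cdot\bx_i+\sum_{f\in E}g_f(\by),\qquad g_{(i,j)}(\by)=w_e^{y_i}\,\mathbf 1[y_i=y_j].
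\]
Max-margin learning asks that the true labeling $\hat\by$ outscore each $\by$ by their Hamming distance. We collect the node terms of the violation in
\[
\theta_i(k)=(\bw_n^k-\bw_n^{\hat y_i})\cdot\bx_i+\mathbf 1[k\ne\hat y_i],\qquad \theta(\by)=\sum_i\theta_i(y_i).
\]
Put $c_f=g_f(\hat\by)$. If $m_k$ counts the edges whose endpoints both have true label $k$, then $\sum_fc_f=\sum_kw_e^km_k$.

A \emph{fractional labeling} $\bp$ gives each node $i$ a probability vector $(p_i^k)_{k\in[K]}$, and we set $\theta(\bp)=\sum_{i,k}p_i^k\theta_i(k)$. For an edge $f=(i,j)$ let
\[
s_f^k=\min\{p_i^k,p_j^k\},\qquad d_f=1-\sum_ks_f^k,\qquad\text{and let}\quad S^k(\bp)=\sum_fs_f^k .
\]
We write $\av{a_f}=\frac1m\sum_fa_f$ for averages over edges and $a_+=\max\{a,0\}$. Finally, let $d_0=\sqrt2-1$, $\gamma=d_0^2=3-2\sqrt2$ and $J(d)=\frac{1-d}{1+d}$. Then $J(d_0)=d_0$, and for $d\in[0,1]$,
\begin{equation}\label{eq:id}
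1-d-J(d)=d\,J(d)=\gamma-\frac{(d-d_0)^2}{1+d}.
\end{equation}

\section{LEARNING ROBUST AMN}

\subsection{MODEL}

We use the deletion model (\textit{Struct-D}) of \citet{zv}. The attacker has an integer budget $D=\delta m$ with $0\le\delta\le1$. It chooses a labeling $\by$ and a set $Q\subseteq E$ of at most $D$ edges to delete. Its optimal value and the defender's objective are
\begin{equation}\label{eq:H}
H(\bw)=\max_{\by,\;|Q|\le D}\Big\{\theta(\by)+\sum_{f\notin Q}\big(g_f(\by)-c_f\big)\Big\},\qquad F_D(\bw)=\tfrac12\|\bw\|^2+C\,H(\bw),
\end{equation}
where $C>0$. Let $\bw^*$ minimize $F_D$ subject to $\bw_e\ge0$, and let $\epsilon=\max_kw_e^{*k}$.

\subsection{APPROXIMATE SOLUTION}

\citet{zv} replace $H$ by the value of the linear program
\begin{align}\label{eq:LP}
\hat H(\bw)=\max_{\bp,\mathbf e,\mathbf z}\quad&\theta(\bp)+\sum_f\Big(\sum_kw_e^kz_f^k-c_fe_f\Big)\\
\text{s.t.}\quad&0\le z_f^k\le\min\{s_f^k,e_f\},\qquad e_f\in[0,1],\qquad\sum_f(1-e_f)\le D.\nonumber
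\end{align}
By duality, minimizing $\hat F_D(\bw)=\frac12\|\bw\|^2+C\hat H(\bw)$ is a convex QP. Let $\bw^\diamond$ be its solution. The functions $F_D$ and $\hat F_D$ are those of \eqref{eq:old}; we have only moved the terms that do not depend on the attack inside the maximum.

Fix weights $\bw$, and keep $\bw_n$ while replacing the edge weights by $\bv\ge0$. Using only $z_f^k\le s_f^k$ and the budget constraint gives
\begin{equation}\label{eq:B}
\hat H(\bw_n,\bv)\le B(\bv):=\max_{\bp}\Big\{\theta(\bp)+\sum_kv^k\big(S^k(\bp)-m_k\big)\Big\}+D\max_kv^k .
\end{equation}
Let $B^*(\bw)$ be the minimum of $B(\bv)$ over the box $0\le\bv\le\bw_e$. No such $\bv$ increases the regularizer, so
\begin{equation}\label{eq:reduce}
\hat F_D(\bw^\diamond)-F_D(\bw)\le C\,\big(B^*(\bw)-H(\bw)\big).
\end{equation}

\section{BOUND ANALYSIS}

By \eqref{eq:reduce}, it suffices to find attacks whose value is close to $B^*$. We construct these first, and then derive the bounds for the defender.

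\subsection{ROUNDING TO STRUCTURAL ATTACKS}

In this subsection the node scores $\theta_i(k)$ are arbitrary real numbers, and the edge weights are normalized so that $\max_kw_e^k=1$. We write $H$ and $B^*$ for $H(\bw)$ and $B^*(\bw)$.

To round $\bp$, draw a Poisson process of unit intensity on $[0,\infty)\times[K]\times[0,1]$. A point $(t,k,u)$ has time $t$ and mark $(k,u)$, and it \emph{hits} node $i$ if $u<p_i^k$. Each node takes the label of the earliest point that hits it. An edge is \emph{closed} if the earliest point hitting either endpoint hits both, and \emph{open} otherwise. Let $I_f$ indicate that $f$ is closed, and let $G_f=I_f\,g_f(\by)$. If $|Q|\le D$ and $G_f=0$ for all $f\in Q$, then \eqref{eq:H} gives
\begin{equation}\label{eq:attack}
H\ge\theta(\by)+\sum_f(G_f-c_f)+\sum_{f\in Q}c_f .
\end{equation}

\begin{lemma}[\citealp{kt}]\label{lem:kt}
Node $i$ receives label $k$ with probability $p_i^k$. Edge $f$ is closed with label $k$ with probability $s_f^k/(1+d_f)$. In particular, $\E I_f=J(d_f)$ and $\sum_kw_e^ks_f^k=(1+d_f)\,\E G_f$.
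\end{lemma}
\begin{proof}
Points hit $i$ at rate $1$, and those with label $k$ do so at rate $p_i^k$. Points hit at least one endpoint of $f=(i,j)$ at rate $\sum_k\max\{p_i^k,p_j^k\}=1+d_f$. Points with label $k$ hit both endpoints at rate $s_f^k$.
\end{proof}

The first attack deletes edges at random.

\begin{lemma}\label{lem:all}
Let $\gamma_2=0$, and let $\gamma_K=\gamma$ for $K\ge3$. Then $B^*-H\le(1-\delta)(\gamma_K+\delta)\,m$.
\end{lemma}
\begin{proof}
Take $\bv=(1-\delta)\bw_e$, and let $\bp$ attain the maximum in \eqref{eq:B}. By Lemma~\ref{lem:kt} and \eqref{eq:id},
\[
\sum_kw_e^ks_f^k-\E g_f(\by)\le d_f\,\E G_f\le d_fJ(d_f)\le\gamma .
\]
For $K=2$ we instead draw one uniform $u\in[0,1]$ and give label $1$ to the nodes with $u<p_i^1$. The marginals are again $\bp$, and the left side above is zero. Now let $Q$ be an independent uniform set of $D$ edges. Taking expectations in \eqref{eq:H},
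\[
H\ge\theta(\bp)+(1-\delta)\Big(\sum_kw_e^k(S^k(\bp)-m_k)-\gamma_Km\Big)=B(\bv)-(1-\delta)(D+\gamma_Km).\qedhere
\]
\end{proof}

A better attack deletes open edges of large $c_f$. The difficulty is that the rounding is highly correlated, so with substantial probability there may be too few such edges. The next lemma turns a correlation of this kind into a gain, while preserving every node marginal.

\begin{lemma}\label{lem:reweight}
Let $U$ be an event of probability $a$ for the Poisson process. Put $Z=1-a/2$ and $\kappa(d)=(1-2^{-d})/2$. There is a distribution $\Pr'$ on point configurations, with expectation $\E'$, such that for all $i$, $k$ and $f$,
\[
{\Pr}'[y_i=k]=p_i^k,\qquad{\Pr}'[U]\le\frac{3a}{2Z},\qquad\E'G_f=\E G_f+\frac{\kappa(d_f)}{Z}\Cov(G_f,\mathbf 1_U).
\]
\end{lemma}
\begin{proof}
Let $\pi$ be the law of the process, and let $\pi_U\le\pi$ be its restriction to $U$, which has mass $a$. Let $\mathcal T$ be the operation that delays all points by $\ln2$ and fills the time interval $[0,\ln2)$ with an independent copy of the process. Since $\mathcal T\pi=\pi$, we have $\mathcal T\pi_U\le\pi$. Hence
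\[
\pi'=\big(\pi+\tfrac12\pi_U-\mathcal T\pi_U\big)/Z
\]
is a probability measure, and $\pi'(U)\le3a/(2Z)$.

Fix a set of marks of total rate $r$. Let $\phi$ be a bounded function of the mark of the earliest point with a mark in this set. With probability $2^{-r}$, the operation $\mathcal T$ inserts no such point and leaves $\phi$ unchanged. Otherwise it replaces $\phi$ by an independent sample. Thus $\int(\phi-\E\phi)\,d(\mathcal T\pi_U)=2^{-r}\Cov(\phi,\mathbf 1_U)$, and
\[
\E'\phi-\E\phi=\big(\tfrac12-2^{-r}\big)\Cov(\phi,\mathbf 1_U)/Z .
\]
Apply this to $\mathbf 1[y_i=k]$ with $r=1$, and to $G_f$ with $r=1+d_f$.
\end{proof}

With this tool, the budget disappears from the bound.

\begin{lemma}\label{lem:small}
If $\delta\le10^{-4}$, then $B^*-H\le\gamma m$.
\end{lemma}
\begin{proof}
The expression in braces in \eqref{eq:B} is concave in $\bp$ and affine in $\bv$. Bound $\max_kv^k$ by $1$ and apply the minimax theorem on the box $0\le\bv\le\bw_e$. This yields a fractional labeling $\bp$ with
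\[
B^*\le\theta(\bp)+\sum_kw_e^k(z^k-m_k)+D,\qquad z^k:=\min\{S^k(\bp),m_k\}.
\]
Round this $\bp$, and define the slack $\Lambda$ and the unused budget $W$ by
\[
\Lambda=\gamma+\av{\E G_f}-\frac1m\sum_kw_e^kz^k,\qquad W=\frac1m\Big(D-\sum_{f\in Q}c_f\Big).
\]
By \eqref{eq:attack}, it suffices to give a distribution $\Pr'$ with node marginals $\bp$, and a rule for choosing a set $Q$ of at most $D$ open edges, such that
\begin{equation}\label{eq:goal}
\av{\E G_f-\E'G_f}+\E'W\le\Lambda .
\end{equation}

\emph{Two bounds on the slack.} Let $\zeta_f=\E[I_f-G_f]\ge0$. From $z^k\le S^k(\bp)$, Lemma~\ref{lem:kt} and \eqref{eq:id},
\begin{equation}\label{eq:slack1}
\Lambda\ge\gamma-\av{d_f\,\E G_f}=\av{\frac{(d_f-d_0)^2}{1+d_f}}+\av{d_f\zeta_f}\ge0 .
\end{equation}
If $\Lambda\ge\delta$, the original distribution with $Q=\emptyset$ satisfies \eqref{eq:goal}. So assume $\Lambda<\delta\le10^{-4}$.

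Let $E'$ consist of $\lceil m/2\rceil$ edges with the largest $c_f$, and let $\nu=\min_{f\in E'}c_f$. For $t\in[0,1]$ put
\[
r_t=\frac1m\sum_{k:\,w_e^k>t}z^k,\qquad\sigma_{f,t}=\sum_{k:\,w_e^k>t}s_f^k,\qquad\text{so that}\quad\gamma-\Lambda=\int_0^1\Big(r_t-\av{\frac{\sigma_{f,t}}{1+d_f}}\Big)dt .
\]
We have $1+d_f\le2-\sigma_{f,t}$ and $r_t\le\av{\sigma_{f,t}}$, and the function $x/(2-x)$ is increasing and convex. So the integrand is at most $r_t-r_t/(2-r_t)$. By \eqref{eq:id} with $d=1-r_t$, this is at most $\gamma$, and at most $1/6$ if $r_t\le1/2$. For $t\ge\nu$, the bound $z^k\le m_k$ gives $mr_t\le|\{f:c_f>t\}|\le m/2$. Therefore
\begin{equation}\label{eq:slack2}
\Lambda\ge(1-\nu)(\gamma-1/6)\ge(1-\nu)/204 .
\end{equation}

\emph{The attack.} Let $U$ be the event that fewer than $D$ edges of $E'$ are open. Outside $U$, delete $D$ open edges of $E'$. On $U$, delete nothing. Then $W\le\delta(1-\nu)+\delta\mathbf 1_U$. Take $\Pr'$, $a$ and $Z$ from Lemma~\ref{lem:reweight}. By \eqref{eq:slack2},
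\begin{equation}\label{eq:W}
\E'W\le204\,\delta\Lambda+\frac{3\delta a}{2Z}.
\end{equation}

\emph{The gain.} Since $0\le G_f\le I_f$,
\[
\Cov(G_f,\mathbf 1_U)\ge\E\big[(I_f-J(d_f))\mathbf 1_U\big]-\zeta_f .
\]
We have $0\le\kappa'(d)\le0.35$ and $\kappa(d)\le0.35d$. For $I\in\{0,1\}$, the derivative of $\kappa(d)(I-J(d))$ on $[0,1]$ is therefore at most $0.35+0.7d/(1+d)^2\le0.525$ in absolute value. By \eqref{eq:slack1} and Cauchy--Schwarz, $\av{|d_f-d_0|}\le\sqrt{2\Lambda}\le0.0142$. On $U$ we have $\av{I_f}\ge1/2-\delta$, and hence
\begin{align*}
\av{\kappa(d_f)(I_f-J(d_f))}&\ge\kappa(d_0)\big(\tfrac12-\delta-d_0\big)-0.525\cdot0.0142\\
&\ge0.124\cdot0.085-0.0075\ge0.003 .
\end{align*}
Also $\av{\kappa(d_f)\zeta_f}\le0.35\Lambda$ by \eqref{eq:slack1}. Lemma~\ref{lem:reweight} now gives $\av{\E'G_f-\E G_f}\ge(0.003a-0.35\Lambda)/Z$. With \eqref{eq:W} and $Z\ge1/2$, the left side of \eqref{eq:goal} is at most
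\[
(0.7+204\,\delta)\Lambda-(0.003-1.5\,\delta)\,a/Z\le\Lambda .\qedhere
\]
\end{proof}

When the nonzero weights are equal, a different argument handles large budgets. It uses the optimality of $\bp$ to control every individual outcome of the rounding.

\begin{lemma}\label{lem:equal}
Suppose that $w_e^k\in\{0,1\}$ for all $k$, and let $\beta$ be the fraction of edges with $c_f=0$. Then $B^*-H\le\max\{\gamma,\min\{\delta+\beta,1/4\}\}\,m$.
\end{lemma}
\begin{proof}
Put $t=\delta+\beta$. Let $\lambda=1$ if $t\le1/4$, and $\lambda=1/(4t)$ otherwise. Write $\tilde d_f(\bp)=1-\sum_kw_e^ks_f^k\ge d_f$. Then
\[
B^*\le B(\lambda\bw_e)=M+\lambda tm,\qquad M:=\max_{\bp}\big\{\theta(\bp)-\lambda m\langle\tilde d_f(\bp)\rangle\big\}.
\]
Round a maximizer $\bp$, and let $X$ be the fraction of edges with $G_f=0$. At least $(X-\beta)m$ of these edges have $c_f=1$. Deleting as many of them as the budget allows, we get from \eqref{eq:attack} that
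\begin{equation}\label{eq:equal}
H\ge\theta(\by)-m(X-t)_+ .
\end{equation}

We claim that $\theta(\by)\ge M$ in every outcome. Since $p_i^{y_i}>0$, the numbers $q_i^k=(p_i^k-\eta\mathbf 1[y_i=k])/(1-\eta)$ form a fractional labeling $\mathbf q$ for small $\eta>0$. On each edge $(i,j)$, the subtraction lowers at most one of the minima $\min\{p_i^k,p_j^k\}$, by at most $\eta$. This is clear if $y_i=y_j$. Otherwise, suppose $i$ was labeled first. The point that labeled $i$ missed $j$, so $p_i^{y_i}>p_j^{y_i}$, and the minimum for label $y_i$ is unchanged when $\eta$ is small. It follows that $\tilde d_f(\mathbf q)\le\tilde d_f(\bp)/(1-\eta)$. The definition of $M$ then gives $M\ge(M-\eta\,\theta(\by))/(1-\eta)$, which is the claim.

If $X\le t$ with positive probability, then $H\ge M$ by \eqref{eq:equal}, so $B^*-H\le\lambda tm=\min\{t,1/4\}m$. Otherwise $(X-t)_+=X-t$ almost surely. By Lemma~\ref{lem:kt}, $\Pr[G_f=0]\le2\tilde d_f/(1+\tilde d_f)$. Taking expectations in \eqref{eq:equal},
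\[
\frac{B^*-H}{m}\le\av{\frac{2\tilde d_f}{1+\tilde d_f}-\lambda\tilde d_f}-(1-\lambda)t\le(\sqrt2-\sqrt\lambda)^2-(1-\lambda)t,
\]
where the last step uses $2/(1+d)+\lambda(1+d)\ge2\sqrt{2\lambda}$. For $\lambda=1$ the right side is $\gamma$. For $\lambda=1/(4t)$, the inequality $\sqrt\lambda(\sqrt2-\sqrt\lambda)\le1/2$ gives $(\sqrt2-\sqrt\lambda)^2\le t$, so the right side is at most $\lambda t=1/4$.
\end{proof}

\subsection{BOUNDING THE DEFENDER'S GAP}

\begin{theorem}\label{thm:main}
Let $\epsilon=\max_kw_e^{*k}$, $\delta=D/|E|$ and $\gamma=3-2\sqrt2$. Then
\[
\hat F_D(\bw^\diamond)-F_D(\bw^*)\le\Gamma\,C|E|\epsilon
\]
holds with each of the following values of $\Gamma$.
\begin{enumerate}
\item[(a)] $\Gamma=(1-\delta)(\gamma+\delta)\le6-4\sqrt2$, for all $K$ and $\delta$.
\item[(b)] $\Gamma=\delta(1-\delta)$, if $K=2$.
\item[(c)] $\Gamma=\gamma$, if $\delta\le10^{-4}$.
\item[(d)] $\Gamma=\max\{\gamma,\min\{\delta+\beta,1/4\}\}$, if the nonzero entries of $\bw_e^*$ are equal. Here $\beta$ is the fraction of edges with $c_f=0$ under $\bw^*$.
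\end{enumerate}
\end{theorem}
\begin{proof}
Apply \eqref{eq:reduce} at $\bw^*$. If $\epsilon=0$, then $B^*=H=\max_{\by}\theta(\by)$. Otherwise divide the node scores and the edge weights by $\epsilon$. This divides both $B^*$ and $H$ by $\epsilon$, and Lemmas~\ref{lem:all}, \ref{lem:small} and \ref{lem:equal} give the claims. In (a), $(1-\delta)(\gamma+\delta)\le(1+\gamma)^2/4=6-4\sqrt2$.
\end{proof}

Since $F_D\le\hat F_D$, the same bounds hold for the excess loss $F_D(\bw^\diamond)-F_D(\bw^*)$.

The theorem extends to attackers who can also add $D^+$ edges between nodes with different true labels (\textit{Struct-AD}). For each candidate edge $f$, the relaxation of \citet{zv} has variables $\bar e_f$ and $\bar z_f^k$, with $\sum_f\bar e_f\le D^+$, and it gains $\sum_kw_e^k\bar z_f^k$. Include the valid constraints $\sum_k\bar z_f^k\le\bar e_f$. Additions then raise \eqref{eq:B} by at most $D^+\max_kv^k$, and they cannot lower $H$. The gap is thus at most $C\epsilon(\Gamma|E|+D^+)$. The earlier bound was $\frac{K+3}{K+4}C\epsilon(|E|+KD^+)$.

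\section{TIGHTNESS OF THE BOUNDS}

A poor relaxation of the attacker's problem at some weights does not by itself give a gap for the defender, who may choose other weights. Our instances therefore control the minimizers as well. We say that an algorithm \emph{certifies within $\mathcal E$} if it outputs a number between $F_D(\bw^*)$ and $F_D(\bw^*)+\mathcal E$. In these terms, the QP certifies within $\Gamma C|E|\epsilon$.

\subsection{CONSTRUCTING INSTANCES}

Write $H_\theta(\bv)$ and $\hat H_\theta(\bv)$ for the values of \eqref{eq:H} and \eqref{eq:LP} with fixed node scores $\theta$ and edge weights $\bv$. The next lemma lets us prescribe $\theta$.

\begin{lemma}\label{lem:pin}
Fix a graph, true labels, $D$, $C$, and scores with $\theta_i(\hat y_i)=0$. One can choose features and add isolated nodes so that minimizing $F_D$ and $\hat F_D$ over $\bw_n$ leaves
\[
\Phi(\bv)=\tfrac12\|\bv\|^2+CH_\theta(\bv)\quad\text{and}\quad\hat\Phi(\bv)=\tfrac12\|\bv\|^2+C\hat H_\theta(\bv),
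\]
up to the same explicit additive constant. The number of added nodes is polynomial in $K$, $|V|$, $1/C$ and $\max_{i,k}|\theta_i(k)|$.
\end{lemma}
\begin{proof}
Give node $i$ the feature vector with coordinates $x_i^k=\theta_i(k)-\mathbf 1[k\ne\hat y_i]$, $k\in[K]$. Let $W_{lk}$ be coordinate $k$ of $\bw_n^l$. For $l\ne k$ put $\Delta_{lk}=W_{kk}-W_{lk}-1$, and let $\Delta=\sum_{l\ne k}|\Delta_{lk}|$, summed over both indices. The scores of node $i$ differ from the prescribed ones by at most $\|\bx_i\|_\infty\Delta$. The matrix $W^0=I-\mathbf 1\mathbf 1^\top/K$ has $\Delta=0$, and convexity gives
\[
\tfrac12\|W\|^2\ge\tfrac12\|W^0\|^2+\tfrac1K\textstyle\sum_{l\ne k}\Delta_{lk}\ge\tfrac12\|W^0\|^2-\Delta .
\]

For each $k$, form a block of isolated nodes whose feature is the $k$th unit vector. It has $2K$ nodes with true label $k$, and one node with true label $l$ for each $l\ne k$. In both $H$ and $\hat H$, a node of the first kind contributes $\max_{l\neq k}(-\Delta_{lk})_+$. The node with true label $l$ contributes at least $2+\Delta_{lk}$. The $K$ blocks together contribute at least $2K(K-1)+\Delta$, with equality at $W^0$. With more than $1/C+\sum_i\|\bx_i\|_\infty$ copies of each block, $W^0$ minimizes both objectives for every $\bv$.
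\end{proof}

From now on we specify instances by their scores and ignore the additive constant.

\subsection{TWO LABELS}

\begin{theorem}\label{thm:star}
For all $K\ge2$, $0<D<m$ and $\eta>0$, there is an instance with $\bw_e^*=(1,0,\dots,0)$ and $\hat F_D(\bw^\diamond)-F_D(\bw^*)\ge(\delta(1-\delta)-\eta)\,Cm\epsilon$. Thus Theorem~\ref{thm:main}(b) is tight at every budget, and the constant $1/4$ in (d) is tight for every $K$.
\end{theorem}
\begin{proof}
Take a star with $m$ leaves and all true labels $1$. The center has score $m-D$ for label $2$, and all other scores vanish. The function $H_\theta$ is nondecreasing in $v^2,\dots,v^K$, so these weights vanish at the minimizer of $\Phi$. Then $H_\theta=(m-D)(1-v^1)_+$. For $C\ge1$, the minimizer has $v^1=1$ and $\Phi=1/2$.

In \eqref{eq:LP}, give the leaves label $1$, and give the center labels $1$ and $2$ with masses $1-\delta$ and $\delta$. Set $e_f=z_f^1=1-\delta$. This solution has value $\delta(m-D)$ for every $\bv$. So $\min\hat\Phi\ge Cm\delta(1-\delta)$, and it remains to take $C$ large.
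\end{proof}

For two labels, the QP certifies within $CD\epsilon$. To show that the leading constant is optimal for efficient algorithms, we use Theorem~1 of \citet{man}. Its assumption, called Almost-ETH, is that 3SAT on $n$ variables cannot be solved in time $O(2^{n^{1-c}})$ for any $c>0$. It implies that, for each fixed $\xi>0$, no polynomial-time algorithm given a graph and an integer $q$ can distinguish the case that the graph has a $q$-clique from the case that every $q$ vertices span at most $\xi\binom q2$ edges.

\begin{theorem}\label{thm:binary}
Assume Almost-ETH, and let $K=2$ and $c<1$. No polynomial-time algorithm certifies within $c\,CD\epsilon$.
\end{theorem}
\begin{proof}
Fix a small $\eta>0$ with $1/\eta$ an integer, and let $\xi=\eta^3/2$. Take a graph with $n'$ vertices and $m'$ edges, and an integer $q\ge2$. We may assume that $D:=\binom q2\le m'$. Put $\mu=\eta D/q$, $M=2m'(1+1/\eta)$ and $C=1/\eta$.

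Create a node with true label $2$ for each vertex $a$. All other nodes have true label $1$. Create a node for each edge $b$, and join it to the nodes of its two endpoints and to one common hub. Add a separate star with $D+M$ leaves. The only nonzero scores are $\theta_a(1)=\mu-\deg(a)$, $\theta_b(2)=1$, and $M$ for label $2$ at the center of the star.

No edge has two endpoints with true label $2$. So $H_\theta$ is nondecreasing in $v^2$, and $v^2=0$ at the minimizer. Write $v=v^1$. The attacker may then keep label $1$ on the hub and the leaves. Let $S$ and $T$ be the sets of vertices and edges whose nodes receive label $2$, and let $\sigma\in\{0,1\}$ indicate label $2$ at the center. With optimal deletions, the attack has value
\[
\sum_{a\notin S}(\mu-\deg a)+v\,|\{(a,b):a\in b,\ a\notin S,\ b\notin T\}|+|T|+\sigma M-v\big(|T|+\sigma(D+M)-D\big)_+ .
\]
At $v=1$ this equals
\[
\mu(n'-|S|)-|\{(a,b):a\in b,\ a\notin S,\ b\in T\}|+(1-\sigma)\min\{|T|,D\},
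\]
which is at most $\mu n'-\mu|S|+\min\{e(S),D\}$, where $e(S)$ counts the edges inside $S$.

Suppose that every $q$ vertices span at most $\xi D$ edges. If $|S|>q/\eta$, then $\mu|S|>D$. Otherwise $e(S)\le\xi q^2/(2\eta^2)\le\eta D$, by averaging over the $q$-subsets of $S$ or extending $S$ to size $q$. So $H_\theta(1)\le\mu n'+\eta D$ and $\min\Phi\le C(\mu n'+2\eta D)$. Giving every node label $1$ shows that $H_\theta(v)\ge\mu n'+2m'(v-1)$. This exceeds $H_\theta(1)$ for $v>1+\eta$, so $\epsilon\le1+\eta$.

Suppose instead that there is a $q$-clique. Take its vertices and edges as $S$ and $T$, with $\sigma=0$. The value is $\mu n'+(1-\eta)D$ at $v=1$, and its slope in $v$ lies in $[0,2m']$. It is therefore at least $\mu n'+(1-2\eta)D$ unless $2m'(1-v)>\eta D$. In that case, $S=T=\emptyset$ and $\sigma=1$ give $\mu n'+2m'(1-v)/\eta>\mu n'+D$. Hence $\min\Phi\ge C(\mu n'+(1-2\eta)D)$.

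The algorithm would distinguish the two cases once $4\eta+c(1+\eta)<1$.
\end{proof}

\subsection{MANY LABELS}

Let $s_0=1-d_0=2-\sqrt2$, so that $s_0-d_0=\gamma$. An \emph{$\eta$-list instance} is a simple graph with at least one edge and a list $L_i\subseteq[n]$ at each node. All lists have the same size $\ell\ge2$, and adjacent lists share at least $(s_0-\eta)\ell$ labels. A list labeling picks a label from each list, and its \emph{agreement} is the fraction of edges whose endpoints get the same label. The instance is a \emph{yes-instance} if some list labeling has agreement at least $s_0-\eta$. It is a \emph{no-instance} if every list labeling has agreement at most $d_0+\eta$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:list}
For every small $\eta>0$ there are $n$ and $\ell$ for which no-instances exist and for which, under the Unique Games Conjecture, it is NP-hard to distinguish yes-instances from no-instances.
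\end{lemma}

\begin{theorem}\label{thm:many}
Fix a rational $\delta\in[0,\sqrt2-1)$ and a constant $0<c<\gamma$. There is a $K$ such that the following hold for instances with $K$ labels and $D=\delta|E|$.
\begin{enumerate}
\item[(a)] Some instance has $\hat F_D(\bw^\diamond)-F_D(\bw^*)>c\,C|E|\epsilon$. Its optimal edge weights are all equal, and $\beta=0$.
\item[(b)] Under the Unique Games Conjecture, it is NP-hard to certify within $c\,C|E|\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take an $\eta$-list instance with $\eta$ small. Constants in $O(\cdot)$ depend only on $\delta$. Choose positive rationals $s$ and $b$ within $\eta$ of $s_0$ and $d_0-\delta$, respectively. Add a label $0$, so that $K=n+1$, and make it the true label of every node. Set
\[
\theta_i(0)=0,\qquad\theta_i(k)=s\deg(i)/2\ \ \text{for }k\in L_i,\qquad\theta_i(k)=-\deg(i)\ \ \text{otherwise}.
\]
For each of the $K$ cyclic shifts of the labels, take $r\ge1/\eta$ disjoint shifted copies of this graph, with $r\delta$ an integer. Let $m$ be the total number of edges, and put $D=\delta m$ and $C=K/(bm)$.

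The functions $\Phi$ and $\hat\Phi$ are strictly convex and invariant under cyclic shifts of $\bv$. So their minimizers are constant vectors, which we identify with numbers $v\ge0$. If $X(\by)$ is the fraction of edges whose endpoints disagree, then
\[
\frac{\Phi(v)}{Cm}=\frac{bv^2}2+\frac{H_\theta(v)}m,\qquad\frac{H_\theta(v)}m=\max_{\by}\Big\{\frac{\theta(\by)}m-v\,(X(\by)-\delta)_+\Big\}.
\]

\emph{Lower bounds.} In \eqref{eq:LP}, take $\bp$ uniform on the lists, $e_f=1-\delta$ and $z_f^k=s_f^k$. This is feasible because $1/\ell\le1-\delta$, and it gives $\hat H_\theta(v)/m\ge s-v(d_0+\eta-\delta)$. For a yes-instance, a list labeling gives the same bound on $H_\theta(v)/m$. Minimizing over $v$, and using $s_0-b=\delta+\gamma+O(\eta)$, we obtain
\begin{equation}\label{eq:yes}
\frac{\min\hat\Phi}{Cm}\ge\frac b2+\delta+\gamma-O(\eta),
\end{equation}
and the same bound for $\min\Phi$ on yes-instances.

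\emph{The value of a no-instance.} Rounding the uniform distributions on the lists closes each edge with probability at least $J(d_0+\eta)\ge d_0-\eta$, by Lemma~\ref{lem:kt}. We claim that $\theta(\by)/m-X(\by)\le3\eta$ for all $\by$. It suffices to prove this for one unshifted copy, with $m$ replaced by its number of edges. Changing a label outside $L_i\cup\{0\}$ to $0$ does not decrease the left side, so assume there are no such labels.

Let $\alpha_0$ be the fraction of edges with both endpoints labeled $0$, and let $\alpha_1$ be the fraction that agree on another label. Relabeling the nodes of label $0$ by the rounding gives a list labeling with expected agreement at least $\alpha_1+(d_0-\eta)\alpha_0$. Hence $\alpha_1\le d_0(1-\alpha_0)+2\eta$. The nodes of label $0$ carry at least an $\alpha_0$ fraction of the total degree, so
\[
\frac{\theta(\by)}m-X(\by)\le s(1-\alpha_0)-(1-\alpha_0-\alpha_1)\le(s+d_0-1)(1-\alpha_0)+2\eta\le3\eta .
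\]
This proves the claim. Since $(X-\delta)_+\ge X-\delta$, it follows that
\begin{equation}\label{eq:no}
\frac{\min\Phi}{Cm}\le\frac{\Phi(1)}{Cm}\le\frac b2+\delta+3\eta .
\end{equation}

\emph{The weights of a no-instance.} The rounding also gives a list labeling that disagrees on at most an $s_0+\eta$ fraction of the edges. Use it on a fraction $d_0/s_0+O(\eta)$ of the copies, and use the true labels on the rest. This gives $H_\theta(v)/m\ge d_0-bv-O(\eta)(1+v)$, and so
\[
\frac{\Phi(v)}{Cm}\ge\frac b2(v-1)^2+\frac b2+\delta-O(\eta)(1+v).
\]
Comparing with \eqref{eq:no} at $v=\epsilon$ shows that $|\epsilon-1|=O(\sqrt\eta)$.

For small $\eta$, the right sides of \eqref{eq:yes} and \eqref{eq:no} therefore differ by more than $c\epsilon$ on every no-instance. Any no-instance proves (a). For (b), the output of an algorithm that certifies within $c\,Cm\epsilon$, divided by $Cm$, is below the right side of \eqref{eq:yes} on no-instances and at least that large on yes-instances. The construction takes polynomial time by Lemma~\ref{lem:pin}, so Lemma~\ref{lem:list} applies.
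\end{proof}

\section{CONCLUSION}

The quadratic program of \citet{zv} is considerably more accurate than its original analysis shows. Its coefficient never exceeds $6-4\sqrt2$. For two labels it is exactly $\delta(1-\delta)$. For small budgets its supremum over $K$ is exactly $3-2\sqrt2$, and under the Unique Games Conjecture no efficient upper bound does better unless P${}={}$NP. We have not optimized the threshold $10^{-4}$, and we do not know whether the coefficient $1/4$ holds for unequal weights. Our hardness results concern certifying the optimal value, which is the quantity in \eqref{eq:old}. Finding good weights without a certificate could be easier.

\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lem:list}}

\paragraph{Cited statements} A unique game is a bipartite graph, regular on the left, with a permutation $\pi_{ab}$ of $[R]$ on each edge. An assignment $\lambda$ satisfies the edge $(a,b)$ if $\lambda(b)=\pi_{ab}(\lambda(a))$. The value of the game is the largest fraction of edges that can be satisfied. The Unique Games Conjecture, in the form used by \citet{kkmo}, says that for each $\xi>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\xi$ from value at most $\xi$.

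Let $L$ be a set of size $\ell$ with the uniform measure. For a function $\phi$ on $L^R$, let $\Inf_j(\phi)=\E[\mathrm{Var}_{x_j}\phi]$. Let $T_\rho$ be the operator that averages over resampling each coordinate independently with probability $1-\rho$. For $\phi$ with values in $[0,1]$, the orthogonal expansion gives $\sum_j\Inf_j(T_\rho\phi)\le B_\rho:=\max_{t\ge0}t\rho^{2t}$.

We use the following form of the invariance principle \citep[Section~3]{moo}. For all $\ell$, $\rho\in(0,1)$ and $\omega>0$ there is a $\tau>0$, independent of $R$, with this property. Suppose that $\phi:L^R\to[0,1]$ has $\Inf_j(T_\rho\phi)\le\tau$ for all $j$. Write $T_\rho\phi$ as a multilinear polynomial in orthonormal bases of the mean-zero functions of each coordinate, and substitute independent standard Gaussians for the basis functions. Then the expected squared distance of the result from $[0,1]$ is at most $\omega$.

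\paragraph{The base instance} This is the example of \citet{bavarian}, with lists of a fixed size. Let $\ell=\lfloor s_0n\rfloor$, and let $L,L'$ be independent uniform $\ell$-subsets of $[n]$. As $n\to\infty$, $|L\cap L'|/\ell\to s_0$ in probability. Call the pair \emph{typical} if $L\ne L'$ and $|L\cap L'|\ge(s_0-\eta)\ell$. This has probability $1-o(1)$.

Suppose that each $L$ is given a probability vector $q_L$ supported on $L$. Any $j$ coordinates of $\E q_L$ sum to at most $\Pr[\min L\le j]$, so $\E q_L$ is majorized by the law of $\min L$. Therefore
\begin{equation}\label{eq:base}
\E[q_L\cdot q_{L'}]=\|\E q_L\|^2\le\Pr[\min L=\min L']=\E\frac{|L\cap L'|}{|L\cup L'|}=d_0+o(1).
\end{equation}
In particular, for large $n$ the graph of typical pairs is a no-instance.

\paragraph{The reduction} We choose a rational $\rho$ close to $1$, then $n$ large, then $\omega$ small, then $\tau$ as above, and finally $\xi$ small. Given a unique game, create a node $(b,L,x)$ with list $L$ for each right vertex $b$, each $\ell$-set $L$ and each $x\in L^R$. Define $x^{ab}$ by $x^{ab}_{\pi_{ab}(j)}=x_j$. A random edge is drawn as follows.
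\begin{enumerate}
\item Choose a uniform left vertex $a$, two independent uniform neighbors $b,b'$, and independent lists $L,L'$.
\item Independently for each $j\in[R]$, draw $x_j$ uniformly from $L$. If $x_j\in L'$, set $x'_j=x_j$. Otherwise draw $x'_j$ uniformly from $L'\setminus L$.
\item Independently resample each coordinate of $x$ and of $x'$ from its list with probability $1-\rho$.
\item Join $(b,L,x^{ab})$ to $(b',L',(x')^{ab'})$.
\end{enumerate}

If an assignment $\lambda$ satisfies a $1-\xi$ fraction of the game, give the node $(b,L,x)$ the label $x_{\lambda(b)}$. The agreement is at least $(1-2\xi)\rho^2\ell/n\ge s_0-\eta/2$.

\paragraph{Soundness} Suppose the game has value at most $\xi$, and fix a list labeling. Let $F_{b,L}(x)\in\mathbb R^n$ be the unit vector of the label of $(b,L,x)$. Let $F_{a,L}(x)$ be the average of $F_{b,L}(x^{ab})$ over the neighbors $b$ of $a$. The agreement conditional on $a$ is
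\begin{equation}\label{eq:agree}
\E\big[T_\rho F_{a,L}(x)\cdot T_\rho F_{a,L'}(x')\big],
\end{equation}
where $L,L'$ are independent and $(x,x')$ is drawn as in step 2.

Call $a$ \emph{influential} if $\Inf_j(T_\rho F^k_{a,L})>\tau$ for some $j$, $k$ and $L$, and assign it such a $j$. Influence is convex and at most $1$ here. So at least a $\tau/2$ fraction of the neighbors $b$ have $\Inf_{\pi_{ab}(j)}(T_\rho F^k_{b,L})\ge\tau/2$. Over all $k$ and $L$, each $b$ has at most $M=2n\binom n\ell B_\rho/\tau$ coordinates of influence at least $\tau/2$. Assign $b$ one of them at random, if there are any. In expectation this satisfies at least a $\tau/(2M)$ fraction of the edges at each influential vertex. Hence at most a $2M\xi/\tau$ fraction of the left vertices are influential.

Fix a vertex $a$ that is not influential. Let $P_L$ be the orthogonal projection onto the space $\mathcal H_L$ of vectors in $\mathbb R^n$ that are supported on $L$ and sum to zero. For $k\in L$, let $Y_L(k)$ be $\sqrt\ell\,P_L$ applied to the $k$th unit vector. For uniform $k$, this vector has mean zero and covariance $P_L$. So there are unique tensors $\hat F^k_{L,S}\in\mathcal H_L^{\otimes S}$, $S\subseteq[R]$, with
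\[
F^k_{a,L}(x)=\sum_S\hat F^k_{L,S}\cdot\bigotimes_{j\in S}Y_L(x_j),\qquad\sum_{k,S}\|\hat F^k_{L,S}\|^2\le1 .
\]
Define $\Psi^k_L(u)=\sum_S\rho^{|S|}\hat F^k_{L,S}\cdot\bigotimes_{j\in S}u_j$. If the pairs $(u_j,u'_j)$ are independent and centered, with $\E[u_j(u'_j)^\top]=\Sigma$, then
\begin{equation}\label{eq:bilinear}
\E[\Psi_L(u)\cdot\Psi_{L'}(u')]=\sum_{k,S}\rho^{2|S|}\,\hat F^k_{L,S}\cdot\Sigma^{\otimes S}\hat F^k_{L',S}.
\end{equation}

We compare two choices. The pairs $(Y_L(x_j),Y_{L'}(x'_j))$ give \eqref{eq:agree}; call their matrix $\Sigma_1$. The pairs $(P_Lh_j,P_{L'}h_j)$, for independent standard Gaussian vectors $h_j\in\mathbb R^n$, have matrix $\Sigma_0=P_LP_{L'}$. Both matrices have operator norm at most $1$, by Cauchy--Schwarz. In step 2, the common labels contribute exactly $\Sigma_0$ to $\Sigma_1$, and the other labels contribute a matrix of rank at most one:
\[
\Sigma_1-\Sigma_0=\chi(\chi')^\top,\qquad\chi=\frac{P_L\mathbf 1_{L\setminus L'}}{\sqrt{|L\setminus L'|}},\qquad\chi'=\frac{P_{L'}\mathbf 1_{L'\setminus L}}{\sqrt{|L'\setminus L|}},
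\]
with $\chi=\chi'=0$ if $L=L'$. The matrix $\E[\chi\chi^\top\mid L]$ is supported on $\mathcal H_L$, is invariant under permutations of $L$, and has trace at most $1$. It is therefore a multiple of $P_L$, with coefficient at most $1/(\ell-1)$. The same holds for $\chi'$ given $L'$.

Expand $\Sigma_1^{\otimes S}-\Sigma_0^{\otimes S}$ as a telescoping sum of $|S|$ terms. The term for $j\in S$ has $\chi(\chi')^\top$ in position $j$ and matrices of norm at most $1$ elsewhere. Its contribution to $\hat F^k_{L,S}\cdot(\Sigma_1^{\otimes S}-\Sigma_0^{\otimes S})\hat F^k_{L',S}$ is at most
\[
\tfrac12\|\chi^\top_{(j)}\hat F^k_{L,S}\|^2+\tfrac12\|(\chi')^\top_{(j)}\hat F^k_{L',S}\|^2
\]
in absolute value, where the subscript means contraction in position $j$. The tensor $\hat F^k_{L,S}$ does not depend on $L'$, so this bound has expectation at most $\E\|\hat F^k_{L,S}\|^2/(\ell-1)$. Summing over $j$, $S$ and $k$ in \eqref{eq:bilinear}, we find that \eqref{eq:agree} is at most
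\[
\E\big[\Psi_L(P_Lh)\cdot\Psi_{L'}(P_{L'}h)\big]+\frac{B_\rho}{\ell-1}.
\]

The vector $\Psi_L(P_Lh)$ is supported on $L$, and its coordinates sum to $1$ by uniqueness of the expansion. Let $q_L(h)$ be its positive part, normalized to a probability vector. The $\ell_1$ distance between the two is twice the sum of the negative parts. By the invariance principle, their root mean square Euclidean distance is at most $2\ell\sqrt\omega$. For each fixed $h$, inequality \eqref{eq:base} applies to the vectors $q_L(h)$. The overall agreement is thus at most
\[
d_0+o(1)+\frac{B_\rho}{\ell-1}+4\ell\sqrt\omega+4\ell^2\omega+\frac{2M\xi}{\tau},
\]
which is at most $d_0+\eta/2$ by the order in which the parameters were chosen.

\paragraph{Passing to a simple graph} Condition the edge distribution on $(L,L')$ being typical. For large $n$ this changes every agreement by at most $\eta/4$. It also removes loops and ensures the required overlap of adjacent lists. The edge probabilities have a common denominator of polynomial magnitude, so they describe a multigraph of polynomial size.

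Choose a polynomially bounded prime $N$ that exceeds all multiplicities and is large compared with $\eta^{-2}$. Replace each node by copies indexed by $\mathbb F_N^3$, all with the same list. Replace the $t$th parallel edge between two nodes by all pairs of copies $(u,u')$ with $u\cdot u'=t$. The resulting graph is simple. Each old edge becomes $N^5-N^2$ edges, so copying a labeling preserves its agreement.

Conversely, for $A,A'\subseteq\mathbb F_N^3$, the number of pairs in $A\times A'$ with $u\cdot u'=t$ differs from $|A||A'|/N$ by at most $N^{3/2}\sqrt{|A||A'|}$. To see this, expand the indicator in additive characters $\psi$, and use that the matrix $(\psi(u\cdot u'))_{u,u'}$ has operator norm $N^{3/2}$ for nontrivial $\psi$. Summed over the label classes, the error is at most $N^{9/2}$ per old edge, by Cauchy--Schwarz. So the agreement of any labeling of the new graph is within $O(N^{-1/2})\le\eta/4$ of the expected agreement obtained by giving each old node the label of an independent random copy. Games of value at least $1-\xi$ therefore yield yes-instances, and games of value at most $\xi$ yield no-instances. \qed

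\end{document}
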